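# Sequential Source Coding over Packet-Drop Links with Delayed Acknowledgments: Exact Limits at Low Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study sequential coding of $p$ parallel scalar Gauss–Markov processes over a link that drops packets and acknowledges them late, so that the encoder does not know the state of the decoder. For a one-step acknowledgment delay we determine the minimum total-rate *exactly*, as $p\to\infty$, for all total distortions up to a threshold. The source may be time-varying and unstable, and the losses may follow any law of full support that is independent of the source. The lower bound holds for every $p$ and is attained by a leaky predictive code. When the rate of each packet is prescribed, we determine the minimum distortion above an explicit rate, which can be chosen independently of the horizon for stable time-invariant sources with IID losses. An example shows that the total-rate result is false without some threshold. For an arbitrary acknowledgment delay we give lower and upper bounds that meet at high resolution, which yields the price of the delay in closed form in that limit.

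## I. Introduction

Predictive coding relies on the encoder knowing what the decoder knows. On a lossy link this knowledge comes from acknowledgments (ACKs), and a packet often has to leave before its predecessor has been acknowledged. The packet must then serve two decoders, one that holds the previous packet and one that does not. The compromise made for these two determines the pair of decoders that the next packet must serve.

In this paper, we ask for the best performance of any code in this situation. We use the framework of Stavrou, Skoglund and Tanaka [1]: parallel time-varying Gauss–Markov processes, variable-length packets, and a total (across time) distortion constraint. The extension of that framework to packet drops is posed in [1, §V-C] for instantaneous ACKs. We treat the harder case of delayed ACKs.

### A. Literature review on sequential coding with packet drops

*Decoder state known to the encoder.* Sequential coding was introduced by Viswanathan and Berger [2] and developed for Gauss–Markov sources in [3], [4]. Rate allocation under a total distortion constraint is studied in [1], and nonlinear systems in [5]. Khina, Kostina, Khisti and Hassibi [6] found the optimal distortions for prescribed rates and IID packet drops with instantaneous ACKs. There a single entropy power summarizes the decoder, and greedy predictive coding is optimal.

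*Decoder state unknown to the encoder.* The one-step delayed ACK problem was formulated in [6, §VI]. Its authors observed that each step resembles Kaspi's problem [7], in which side information may be absent at the decoder. They built a scheme from the Gaussian solution of that problem [8] and compared it with the instantaneous-ACK optimum. To our knowledge, no matching converse has been given.

Without ACKs, Song, Chen, Wang and Liu [9] treat reconstruction from the current packet alone or from all packets, and Etezadi, Khisti and Trott [10] give bounds for burst erasures. The works [11], [12] optimize transmission decisions under imperfect ACKs, but not over all finite-rate codes.

### B. Contributions

We obtain the following results for loss laws of full support that are independent of the source.

**(1)** For a one-step ACK delay, we find the minimum total-rate as $p\to\infty$ on an interval of distortions that starts at the smallest possible one (Theorems 1 and 2). For time-invariant sources and IID losses, the length of this interval has an explicit lower bound that does not depend on the horizon (Corollary 1).

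**(2)** For a one-step delay and prescribed rates, which is the problem of [6], we find the minimum total distortion as $p\to\infty$ whenever the rates exceed an explicit value (Theorem 3, Corollary 2).

**(3)** For any ACK delay, we determine the minimum total-rate per unit time up to an error that vanishes at high resolution (Theorem 4, Corollary 3).

*Discussion of the contributions and additional results.* The code behind (1) and (2) is the Kaspi step of [6], [8], with its parameters optimized over the horizon. The new part is the converse.

The Gaussian Kaspi converse cannot simply be iterated, because the side information is an earlier packet chosen by the code designer. That packet may carry bits that are useless on arrival and become useful later. Such bits can strictly help (Proposition 1), so the result in (1) cannot extend to all distortions.

We therefore track the entropy of each decoder's posterior after adding Gaussian noise of every variance. Ozarow's auxiliary variable [13], also used in [9], bounds each rate by these functions, with mixed signs. An extremal inequality (Lemma 4) then shows that Gaussian posteriors minimize the sum of the bounds over all loss patterns.

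The paper is organized as follows. In §II we collect two known results. In §III we treat the one-step delay and in §IV arbitrary delays. We list open questions in §V and conclude in §VI.

**Notation.** Logarithms are natural and rates are in nats. We write $H$ for entropy and $h$ for differential entropy. Binary strings are concatenated by juxtaposition, and $0^k$ is a string of $k$ zeros. We set $1/\infty=0$.

## II. Known Results on Gaussian Source Coding

For $a,b,c,d>0$ and $s\in[0,\infty)$, let

$$F_s(a,b,c,d)=\log\frac{a+s}{c+s}+\log\frac{b}{b+s}-\log\frac{d}{d+s},\qquad F_\infty=\log\frac bd, \tag{1}$$

$$r(a,b,c,d)=\tfrac12\max\Big\{0,\ \max_{s\in[0,\infty]}F_s(a,b,c,d)\Big\}. \tag{2}$$

The function $r$ is continuous, nondecreasing in $a,b$, and nonincreasing in $c,d$. Here $a$ and $b$ are the prior error variances of a decoder without and with side information, and $c$ and $d$ are their distortions.

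For $0<b\le a$, $R\ge0$ and $\kappa\in[0,1]$, put $\rho=e^{-2R}$, $g=b+\kappa^2(a-b)$ and

$$c_\kappa=a-(1-\rho)\frac{(b+\kappa(a-b))^2}{g},\qquad d_\kappa=\frac{\rho\,b\,g}{(1-\rho)b+\rho g}. \tag{3}$$

The first lemma restates the Gaussian solution [8] of Kaspi's problem.

**Lemma 1** (One packet for two decoders). *Let $0<b\le a$. Then $r(a,b,c,d)\le R$ if and only if $c\ge c_\kappa$ and $d\ge d_\kappa$ for some $\kappa\in[0,1]$.*

Next, let $X$ be a nondegenerate Gaussian vector in $\mathbb R^p$ and $K$ a discrete variable of finite entropy. Let $G\sim\mathcal N(0,I_p)$ be independent of $(X,K)$. We define the *profile* and the minimum mean-squared error (MMSE) of $X$ given $K$ by

$$\mathsf h(u)=\tfrac2p\,h(X+\sqrt u\,G\mid K)-\log(2\pi e),\qquad m=\tfrac1p\mathbf E\|X-\mathbf E[X|K]\|^2 .$$

The second lemma combines de Bruijn's identity with Stam's inequality [14]. It is a form of the single-crossing property of [15].

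**Lemma 2** (Structure of a profile). *The profile is finite and continuous on $[0,\infty)$, and $\log u\le\mathsf h(u)\le\log(u+m)$. There is a nondecreasing $\varphi:(0,\infty)\to[0,m]$ such that*

$$\mathsf h(u')-\mathsf h(u)=\int_u^{u'}\frac{dw}{w+\varphi(w)},\qquad 0\le u\le u'. \tag{4}$$

Both lemmas are proved in Appendix A in the forms stated.

## III. Quantized State Estimation with Delayed ACKs

We describe the system for a general ACK delay $\delta\ge0$ and a horizon $n\ge2$.

**State process.** The frames $X_t\in\mathbb R^p$ satisfy

$$X_1=W_0,\qquad X_{t+1}=\alpha_tX_t+W_t,$$

where the $W_t\sim\mathcal N(0,\sigma_t^2I_p)$ are independent, $\sigma_t^2>0$ and $\alpha_t\ne0$. We denote by $\Sigma_t$ the variance of one component of $X_t$.

**Link.** Packet $t$ is delivered if $B_t=1$ and dropped if $B_t=0$. The bit $B_0$ is the fate of an empty packet, and lets us treat the first step like the others. The sequence $(B_0,\dots,B_n)$ is independent of the source.

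A *history* at time $t$ is a value $v\in\mathcal V_t=\{0,1\}^{t+1}$ of $(B_0,\dots,B_t)$. We assume that its probability $\pi_v$ is positive. For $t<0$, $\mathcal V_t$ contains only the empty string.

**Observer/Encoder.** At time $t$ the encoder knows the acknowledged history $\omega\in\mathcal V_{t-\delta-1}$ and sends the binary string $S_t=f_{t,\omega}(X_1,\dots,X_t)$. Each $f_{t,\omega}$ has a prefix-free range. Its rate per dimension is $R_{t,\omega}=\frac{\log 2}{p}\mathbf E|f_{t,\omega}|$, where $|\cdot|$ denotes length.

**Decoder.** The estimate $Y_t$ is a function of $(B_0,\dots,B_t)$ and of the packets delivered up to time $t$.

**Performance.** The minimum total-rate is

$$\mathcal R^{\rm op}_{p,\delta}(D)=\inf\Big\{\sum_{t=1}^n\sum_\omega\pi_\omega R_{t,\omega}\ :\ \frac1{np}\sum_{t=1}^n\mathbf E\|X_t-Y_t\|^2\le D\Big\}. \tag{5}$$

**Distortion allocations.** Let $\mathcal V^+$ be the set of histories at times $1,\dots,n$ that end in $1$. An *allocation* is a vector $\mathbf D=(D_v)_{v\in\mathcal V^+}$ of positive numbers. We extend it to all histories by

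$$\lambda_v=\sigma_0^2\ \ (v\in\mathcal V_0),\qquad \lambda_v=\alpha_t^2D_v+\sigma_t^2\ \ (v\in\mathcal V_t,\ 1\le t<n),\qquad D_{v0}=\lambda_v. \tag{6}$$

Put $\Theta_v=\pi_v$ on $\mathcal V_n$, and $\Theta_v=\pi_v+\alpha_t^2\Theta_{v0}$ on $\mathcal V_t$ for $1\le t<n$. The average distortion $\mathsf D(\mathbf D)$ of the allocation is given by

$$n\mathsf D(\mathbf D)=\sum_{t=1}^n\sum_{v\in\mathcal V_t}\pi_vD_v=nD_{\min}+\sum_{v\in\mathcal V^+}\Theta_vD_v. \tag{7}$$

This identity defines the constant $D_{\min}$, the distortion that the losses cause at infinite rate.

For the rest of this section, $\delta=1$. We call $\omega\in\mathcal V_{t-2}$, $1\le t\le n$, a *node* of time $t$, and write $R_\omega$ for $R_{t,\omega}$. The *arguments* of the node are

$$(a,b,c,d)=(\lambda_{\omega0},\ \lambda_{\omega1},\ D_{\omega01},\ D_{\omega11}).$$

Let $F_{s,\omega}(\mathbf D)$ and $r_\omega(\mathbf D)$ be (1) and (2) at these arguments. For $D>D_{\min}$ and a water level $\tau>0$, define

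$$\mathcal R^*(D)=\min_{\mathsf D(\mathbf D)\le D}\sum_\omega\pi_\omega r_\omega(\mathbf D),\qquad \Phi_\tau(\mathbf D)=2\tau\sum_\omega\pi_\omega r_\omega(\mathbf D)+n\mathsf D(\mathbf D). \tag{8}$$

The critical water level is

$$\tau_0=\min\Big\{\frac{\sigma_t^2}{\alpha_t^2}\,\frac{\Theta_{\omega j1}}{\pi_\omega}\ :\ 1\le t<n,\ \omega\in\mathcal V_{t-2},\ j\in\{0,1\}\Big\}. \tag{9}$$

The following theorem is our main result.

**Theorem 1** (Lower bound on (5)). *For $0<\tau\le\tau_0$, the function $\Phi_\tau$ has a unique minimizer $\mathbf D^\tau$. Its distortion $D(\tau)=\mathsf D(\mathbf D^\tau)$ is continuous and nondecreasing, and tends to $D_{\min}$ as $\tau\to0$. For every $p$,*

$$\mathcal R^{\rm op}_{p,1}(D)\ge\mathcal R^*(D)\qquad\text{whenever }D_{\min}<D\le D(\tau_0).$$

*Proof.* See Appendix B. ∎

**Remark 1** (Comments on Theorem 1). We have $\Theta_{\omega j1}/\pi_\omega\ge\mathbf P(B_{t-1}=j,B_t=1\mid\omega)$. Hence $\tau_0$ stays bounded away from zero as $n$ grows, provided that $\sigma_t^2/\alpha_t^2$ and the conditional probabilities of loss and delivery do. This covers unstable sources and Markov losses.

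### A. Upper bound to the minimum total-rate

**Leaky DPCM scheme.** The code is a differential pulse-code modulation (DPCM) scheme. At a node $\omega$ of time $t$, let $\widehat Y^0$ and $\widehat Y^1$ be the decoder's predictions of $X_t$ if packet $t-1$ was dropped or delivered, respectively. Let $a\ge b$ be their error variances. The encoder can compute both predictions, and so can a decoder that holds packet $t-1$.

The encoder chooses a rate $R$ and a leak $\kappa$, and quantizes

$$X_t-\kappa\widehat Y^0-(1-\kappa)\widehat Y^1$$

to a codeword $Q$. If the packet is dropped, the decoder outputs its prediction. If it is delivered and $B_{t-1}=j$, the decoder outputs $Y^j$, where

$$Y^0=\widehat Y^0+\frac{b+\kappa(a-b)}{g}\,Q,\qquad Y^1=\widehat Y^1+\frac{b\,\big[Q-(1-\rho)\kappa(\widehat Y^1-\widehat Y^0)\big]}{(1-\rho)b+\rho g}. \tag{10}$$

The next prediction is $\alpha_t$ times the output.

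**Theorem 2** (Upper bound on (5), and the exact limit). *For every $D>D_{\min}$, leaky DPCM gives $\limsup_{p\to\infty}\mathcal R^{\rm op}_{p,1}(D)\le\mathcal R^*(D)$. Consequently,*

$$\lim_{p\to\infty}\mathcal R^{\rm op}_{p,1}(D)=\mathcal R^*(D)\qquad\text{for }D_{\min}<D\le D(\tau_0). \tag{11}$$

*Proof.* See Appendix C. ∎

*Implementation of the allocation.* By Lemma 1 and Appendix C, minimizing $\Phi_\tau$ is equivalent to choosing $(R,\kappa)$ at every node. Let the $B_t$ be IID with loss probability $\varepsilon$, and put $q=1-\varepsilon$. Then the tree of histories reduces to a two-dimensional state. With $x^+=\alpha_t^2x+\sigma_t^2$ and $J_{n+1}=0$, set

$$J_t(a,b)=\min_{R\ge0,\ \kappa\in[0,1]}\Big\{2\tau R+\varepsilon\big[\varepsilon a+qc_\kappa+J_{t+1}(a^+,c_\kappa^+)\big]+q\big[\varepsilon b+qd_\kappa+J_{t+1}(b^+,d_\kappa^+)\big]\Big\}. \tag{12}$$

Then $\min\Phi_\tau=J_1(\sigma_0^2,\sigma_0^2)$.

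### B. Time-invariant sources and the steady state

**Corollary 1** (An explicit range). *Let $\alpha_t=\alpha$ and $\sigma_t^2=\sigma^2$ for $t\ge1$, let $\sigma_0^2\ge\sigma^2$, and let the losses be IID. For every horizon, the equality in (11) holds if*

$$0<D-D_{\min}\le q\sigma^2\min\Big\{1,\ \frac{\min(\varepsilon,q)}{2\alpha^2}\Big\}. \tag{13}$$

*Proof.* See Appendix D. ∎

If $\varepsilon\alpha^2<1$, then $D_{\min}\to\varepsilon\sigma^2/(1-\varepsilon\alpha^2)$ as $n\to\infty$. When $D$ satisfies (13) strictly with this limiting value, the equality holds for all large $n$. Leaky DPCM is then also optimal in the per unit time limit.

### C. Prescribed rates

Fix $R_1,\dots,R_n\ge0$. Let $D^{\rm op}_p$ be the infimum of the average distortion over codes with $R_\omega\le R_t$ at every node of time $t$. Let $D^*$ be the minimum of $\mathsf D(\mathbf D)$ subject to $r_\omega(\mathbf D)\le R_t$ at the same nodes. For IID losses, $nD^*$ is computed by (12) with $\tau=0$ and $R=R_t$ fixed. Put $\Gamma_n=1$ and $\Gamma_t=1+\alpha_t^2\Gamma_{t+1}$.

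**Theorem 3** (Minimum distortion at prescribed rates). *Suppose that, for all $1\le t<n$, $\omega\in\mathcal V_{t-2}$ and $j\in\{0,1\}$,*

$$e^{-2R_t}\,\frac{\alpha_t^2\Sigma_t\Gamma_t}{\sigma_t^2}\le\frac{\pi_{\omega j1}}{\pi_{\omega01}+\pi_{\omega11}}. \tag{14}$$

*Then $D^{\rm op}_p\ge D^*$ for every $p$, and fixed-length leaky DPCM attains $D^*$ as $p\to\infty$.*

*Proof.* See Appendix D. ∎

**Corollary 2** (Stable sources). *Let the source be time-invariant with $|\alpha|<1$ and $\sigma_0^2\le\sigma^2/(1-\alpha^2)$. Let the losses be IID and $R_t=R$. The conclusion of Theorem 3 holds for every horizon if*

$$e^{-2R}\,\frac{\alpha^2}{(1-\alpha^2)^2}\le\min(\varepsilon,q).$$

*Proof.* Substitute $\Sigma_t\le\sigma^2/(1-\alpha^2)$ and $\Gamma_t\le1/(1-\alpha^2)$ in (14). ∎

For example, with $\varepsilon=\frac12$ this covers every rate of at least one bit when $|\alpha|\le0.7$, and every rate when $|\alpha|\le0.5$.

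### D. The need for a threshold

At larger distortions, it can pay to retransmit a lost packet in order to make its successor fully useful.

**Proposition 1** (Leaky DPCM is not always optimal). *Let $n=3$, $\alpha_t^2=6$ and $\sigma_t^2=1$ for all $t$, with IID losses. For every sufficiently small $\varepsilon>0$, there is $D>D_{\min}$ with $\limsup_{p}\mathcal R^{\rm op}_{p,1}(D)<\mathcal R^*(D)$.*

*Proof.* See Appendix E. ∎

## IV. Arbitrary ACK Delays

Let $\delta\ge0$ be arbitrary. The case $\delta\ge n$ is that of no ACKs. For $\omega\in\mathcal V_{t-\delta-1}$ we define two quantities.

- $\Lambda_{t,\omega}$ is the variance of a component of $X_t$ given $X_\ell$, where $\ell\ge1$ is the last delivery time recorded in $\omega$. If there is none, $\Lambda_{t,\omega}=\Sigma_t$.
- $\Theta_{t,\omega}$ is the sum of $\Theta_v$ over the $v\in\mathcal V_t\cap\mathcal V^+$ that extend $\omega$.

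Let $v^\circ=\omega0\cdots01\in\mathcal V_t$ be the extension in which all earlier unacknowledged packets are dropped. Put $\beta=\min_{t,\omega}\pi_{v^\circ}/\pi_\omega$, $\underline\sigma^2=\min_t\sigma_t^2$ and $\bar\alpha^2=\max_t\alpha_t^2$.

**Theorem 4** (Bounds for any delay). *Let $\Delta=D-D_{\min}>0$, and suppose that $\chi=\Delta/(\beta\underline\sigma^2)\le1$. Define*

$$\overline R_\delta=\frac1{2n}\sum_{t,\omega}\pi_\omega\log\frac{\Lambda_{t,\omega}\Theta_{t,\omega}}{\pi_\omega\Delta}.$$

*Then*

$$\frac1n\mathcal R^{\rm op}_{p,\delta}(D)\ge\overline R_\delta-\sqrt\chi\quad\text{for every }p,\qquad \limsup_{p\to\infty}\frac1n\mathcal R^{\rm op}_{p,\delta}(D)\le\overline R_\delta+\frac{\bar\alpha^2\chi}{2}.$$

*The upper bound is achieved by predicting from the last acknowledged delivery.*

*Proof.* See Appendix F. ∎

**Corollary 3** (Steady-state price of the delay). *Assume the source and loss model of Corollary 1, with $\varepsilon\alpha^2<1$, and let $A_k=\sum_{i=0}^{k-1}\alpha^{2i}$. Let $p\to\infty$, then $n\to\infty$ at fixed $\Delta$, and then $\Delta\to0$. The extra rate per unit time required by an ACK delay $\delta$, compared with instantaneous ACKs, tends to*

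$$\frac12\sum_{k\ge1}q\,\varepsilon^{k-1}\log\frac{A_{k+\delta}}{A_k}.$$

*The first two limits may be taken as upper or lower limits.*

*Proof.* Here $\beta\ge q\varepsilon^\delta$, so the errors in Theorem 4 vanish with $\Delta$, uniformly in $n$. The ratio $\Theta_{t,\omega}/\pi_\omega=q\sum_{k=0}^{n-t}(\varepsilon\alpha^2)^k$ does not depend on $\delta$. For $1\le k<t-\delta$, we have $\Lambda_{t,\omega}=\sigma^2A_{k+\delta}$ with probability $q\varepsilon^{k-1}$. The remaining event has probability exponentially small in $t$. Since $\log A_k=O(k)$ and $\log\Sigma_t=O(t)$, the difference $\overline R_\delta-\overline R_0$ converges to the stated sum. ∎

## V. Discussion and Open Questions

### A. Larger distortions

We have not determined the minimum total-rate for $D>D(\tau_0)$, and we do not claim that $\tau_0$ is sharp. By Proposition 1, a complete solution must account for information that the decoder stores and uses later.

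### B. Exact limits for longer delays

For $\delta\ge2$, the possible sets of delivered packets are no longer nested. Lemma 3 still compares nested pairs, which suffices at high resolution. The exact limit at finite resolution remains open.

### C. Closed-loop control

Our results concern estimation. In closed loop, the plant state carries information about the last control action, and hence about the last loss. This changes what the encoder knows and requires a separate analysis.

## VI. Conclusion

With a one-step ACK delay and many parallel processes, leaky DPCM is exactly optimal at low total distortion and at sufficiently high prescribed rates. It can be strictly suboptimal at larger total distortions. For any delay, prediction from the last acknowledged delivery is asymptotically optimal at high resolution.

## Appendix A. Proofs of Lemmas 1 and 2

*Lemma 1.* For $R=0$, both conditions say that $c\ge a$ and $d\ge b$. Let $R>0$. Take independent centered Gaussian scalars $y,z,\xi,\xi'$ with variances $a-b$, $b$, $\rho g/(1-\rho)$ and $s$. Set

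$$x=y+z,\qquad U=z+\kappa y+\xi,\qquad x'=x+\xi'.$$

Then $I(U;y,z)=R$, $\operatorname{Var}(x|U)=c_\kappa$ and $\operatorname{Var}(x|U,y)=d_\kappa$. The chain rule gives

$$R=I(U;x')+I(U;x|x',y)+I(U;y|x')=\tfrac12F_s(a,b,c_\kappa,d_\kappa)+I(U;y|x').$$

This proves the "if" part. Moreover,

$$\operatorname{Cov}(U,y|x')=(a-b)\Big[\kappa-\frac{b+\kappa(a-b)}{a+s}\Big]$$

vanishes at $s=b(1-\kappa)/\kappa$ when $\kappa>0$. At that $s$ we have $F_s(a,b,c_\kappa,d_\kappa)=2R$.

Conversely, suppose that $r(a,b,c,d)\le R$. Taking $s=0$ and $s=\infty$ gives $c\ge\rho a=c_1$ and $d\ge\rho b=d_0$. If $d\ge d_1$, take $\kappa=1$. Otherwise choose $\kappa$ with $d_\kappa=d$.

If $\kappa>0$, comparing the two values of $F_s$ at $s=b(1-\kappa)/\kappa$ gives $c\ge c_\kappa$. If $\kappa=0$, then $F_s\le F_\infty$, which means $(a+s)(d+s)\le(b+s)(c+s)$ for all $s$. Letting $s\to\infty$ gives $c\ge a-b+d=c_0$. ∎

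*Lemma 2.* Write $h(X+\sqrt uG|K)=h(X+\sqrt uG)-I(K;X+\sqrt uG)$. The mutual information is at most $H(K)$. It is continuous at $u=0$ by data processing and lower semicontinuity. The two bounds on $\mathsf h$ follow by conditioning on $X$ and by the maximum entropy property.

Let $j(w)$ be the Fisher information of $X+\sqrt wG$ given $K$, averaged over $K$ and divided by $p$. De Bruijn's identity [14], [16], applied for each value of $K$, gives $\mathsf h(u')-\mathsf h(u)=\int_u^{u'}j$.

Convolution does not increase Fisher information, so $j(w)\le1/w$. The Cramér–Rao and Jensen inequalities give $j(w)\ge1/(w+m)$. Stam's inequality, averaged over $K$, gives

$$j(w')\le\theta^2j(w)+\frac{(1-\theta)^2}{w'-w}\qquad(w'>w,\ 0\le\theta\le1).$$

Optimizing $\theta$ yields $1/j(w')\ge1/j(w)+w'-w$. Hence $\varphi(w)=1/j(w)-w$ has the stated properties. ∎

## Appendix B. Proof of Theorem 1

We may assume that all rates are finite, so that all packets have finite entropy.

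**Step 1: a bound for one packet.**

**Lemma 3.** *Let $K,S',S$ be discrete functions of $X_1,\dots,X_t$ with finite entropy. Let $\mathsf h^a,\mathsf h^b,\mathsf h^c,\mathsf h^d$ be the profiles of $X_t$ given $K$, $(K,S')$, $(K,S)$ and $(K,S',S)$, respectively. For $0\le s<\infty$,*

$$\tfrac2pH(S)\ge\mathsf h^a(s)-\mathsf h^c(s)+\mathsf h^b(0)-\mathsf h^b(s)-\mathsf h^d(0)+\mathsf h^d(s). \tag{15}$$

*The bound also holds for $s=\infty$, with the four terms that depend on $s$ deleted.*

*Proof.* Let $Z=X_t+\sqrt sG$. Then

$$H(S)\ge I(S;Z|K)+H(S|Z,K)\ge I(S;Z|K)+I(S;X_t|Z,K,S').$$

Since $G$ is independent of all the other variables, the last term equals $I(S;X_t|K,S')-I(S;Z|K,S')$. Expanding in differential entropies gives (15). The case $s=\infty$ is $H(S)\ge I(S;X_t|K,S')$. ∎

The right side of (15) is $F_s$, with each function $\log(x+\cdot)$, $x\in\{a,b,c,d\}$, replaced by the corresponding profile.

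**Step 2: an extremal inequality.**

**Lemma 4.** *Let $x,\Theta,u_0>0$. Let $\eta$ be a finitely supported signed measure on $[0,\infty)$, and put $C(w)=\eta([0,w])$. Suppose that*

$$C\le0\ \text{ on }[0,u_0),\qquad C\ge-\Theta u_0\ \text{ on }[u_0,\infty),\qquad \int\frac{d\eta(u)}{x+u}+\Theta=0. \tag{16}$$

*Then every pair $(\mathsf h,m)$ with the properties in Lemma 2 satisfies*

$$\int\mathsf h\,d\eta+\Theta m\ \ge\ \int\log(x+u)\,d\eta(u)+\Theta x. \tag{17}$$

*For $\mathsf h(u)=\log(x'+u)$ and $m=x'$, the inequality is strict unless $x'=x$.*

*Proof.* Define

$$\psi(w)=(w+x)-\frac{(w+x)^2}{w+\varphi(w)}=\varphi(w)-x-\frac{(\varphi(w)-x)^2}{w+\varphi(w)}.$$

The first expression increases with $\varphi$ at fixed $w$. The second is nondecreasing in $w$ at fixed $\varphi$. Since $\varphi$ is nondecreasing, so is $\psi$. The second expression also shows that $\psi\le m-x$.

As $u\to\infty$, $\mathsf h(u)-\log(x+u)\to0$. Therefore (4) gives

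$$\mathsf h(u)-\log(x+u)=\int_u^\infty\frac{\psi(w)}{(w+x)^2}\,dw.$$

The last condition in (16) says that $\int_0^\infty C(w)(w+x)^{-2}dw=-\Theta$. With $\psi_0=\psi(u_0)$, the left side of (17) minus the right side is thus

$$\int_0^\infty\frac{C(w)\,(\psi(w)-\psi_0)}{(w+x)^2}\,dw+\Theta\,(m-x-\psi_0).$$

On $(0,u_0)$ both factors in the numerator are nonpositive, so the integrand is nonnegative. On $[u_0,\infty)$ we have $0\le\psi-\psi_0\le m-x-\psi_0$ and $C\ge-\Theta u_0$. The whole expression is therefore at least

$$\Theta\,(m-x-\psi_0)\Big(1-\frac{u_0}{u_0+x}\Big)\ge0.$$

If $\varphi\equiv m=x'\ne x$, then $m-x-\psi_0=(x'-x)^2/(u_0+x')>0$. ∎

**Step 3: summation over the loss patterns.** For each node, let $\nu_\omega$ be a finitely supported nonnegative measure on $[0,\infty]$, with total mass $\mu_\omega$. Put

$$L(\mathbf D')=\sum_\omega\int F_{s,\omega}(\mathbf D')\,d\nu_\omega(s)+n\mathsf D(\mathbf D').$$

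**Lemma 5.** *Suppose that $\nabla L(\mathbf D)=0$, and that at every node of time $t<n$,*

$$\mu_\omega\le\frac{\sigma_t^2}{\alpha_t^2}\,\Theta_{\omega j1},\qquad j=0,1. \tag{18}$$

*Then $\mathbf D$ is the unique minimizer of $L$. Moreover, every code with rates $R_\omega$ and average distortion $D^{\rm code}$ satisfies*

$$2\sum_\omega\mu_\omega R_\omega+nD^{\rm code}\ge L(\mathbf D). \tag{19}$$

*Proof.* Fixing a history does not change the law of the source, and makes each packet a fixed function of the source. For $v\in\mathcal V_t$, let $\mathsf h_v$ and $m_v$ be the profile and the MMSE of $X_t$ given the packets delivered under $v$. Since $m_{v0}=\alpha_t^2m_v+\sigma_t^2$, the computation in (7) gives

$$nD^{\rm code}\ge nD_{\min}+\sum_{v\in\mathcal V^+}\Theta_vm_v. \tag{20}$$

At a node $\omega$ of time $t$, apply Lemma 3 with $S=S_t$, $S'=S_{t-1}$, and $K$ the packets delivered under $\omega$. The prefix condition gives $H(S)\le pR_\omega$. We integrate (15) against $\nu_\omega$, sum over the nodes, and add (20).

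Next, we group the terms by the last delivery in their history. Let $v\in\mathcal V_t\cap\mathcal V^+$ and $k\ge0$. Write $X_{t+k+1}=P(X_t+\sqrt{u_k}\,G')$, where $P=\alpha_t\cdots\alpha_{t+k}$. Here $G'$ is standard Gaussian and independent of $X_1,\dots,X_t$, and

$$u_k\ge u_0=\sigma_t^2/\alpha_t^2.$$

The profile of $X_{t+k+1}$ given the packets delivered under $v0^k$, evaluated at $s$, is

$$\log P^2+\mathsf h_v(u_k+s/P^2).$$

The corresponding term of $L$ is

$$\log(\lambda'_{v0^k}+s)=\log P^2+\log(D'_v+u_k+s/P^2).$$

Histories with no delivery at a positive time have Gaussian profiles, and contribute the same constants to both expressions. Hence there are a constant $L_0$ and finitely supported signed measures $\eta_v$ such that

$$L(\mathbf D')=L_0+\sum_{v\in\mathcal V^+}\Big[\int\log(D'_v+u)\,d\eta_v(u)+\Theta_vD'_v\Big],$$

$$2\sum_\omega\mu_\omega R_\omega+nD^{\rm code}\ge L_0+\sum_{v\in\mathcal V^+}\Big[\int\mathsf h_v\,d\eta_v+\Theta_vm_v\Big].$$

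It remains to check (16) for each $v=\omega j1$, with $x=D_v$ and $\Theta=\Theta_v$. Ignoring masses at $\infty$, the measure $\eta_v$ has three parts.

1. *The node $\omega$, where $D_v$ is the argument $c$ or $d$.* If $j=0$, this part is $-\nu_\omega$. If $j=1$, it is $\nu_\omega$ together with a mass $-\mu_\omega$ at $0$. In both cases its cumulative function lies in $[-\mu_\omega,0]$.
2. *The node $\omega j$, where $\lambda_v$ is the argument $b$.* This part consists of pairs: a positive mass at $u_0$ and an equal negative mass at $u_0+s/\alpha_t^2$.
3. *The nodes where $\lambda_{v0^k}$, $k\ge1$, is the argument $a$.* These give positive masses in $[u_0,\infty)$.

The cumulative functions of parts 2 and 3 are nonnegative and vanish on $[0,u_0)$. So $C\le0$ on $[0,u_0)$, and $C\ge-\mu_\omega\ge-\Theta_vu_0$ everywhere by (18). If $t=n$, parts 2 and 3 are absent, and any $u_0>\mu_\omega/\Theta_v$ works.

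The last condition in (16) is $\partial L/\partial D_v=0$. Lemma 4, applied to every $v$, proves both assertions. ∎

**Step 4: the multipliers.** Every argument $a$ or $b$ is at least $\min_t\sigma_t^2$, and $2r\ge\max\{\log(a/c),\log(b/d)\}$. So $\Phi_\tau\to\infty$ when any coordinate tends to $0$ or $\infty$, locally uniformly in $\tau>0$. In particular, a minimizer $\mathbf D$ exists.

Each $2r_\omega$ is the maximum of the zero function and a compact family of smooth functions with jointly continuous gradients. By Danskin's theorem [17], its directional derivative is the largest directional derivative among the maximizing functions. All directional derivatives of $\Phi_\tau$ at $\mathbf D$ are nonnegative.

Separation and Carathéodory's theorem therefore give finitely supported measures $\nu_\omega$ with the following properties:

- $\nabla L(\mathbf D)=0$;
- $\nu_\omega$ is supported on $\{s:F_{s,\omega}(\mathbf D)=2r_\omega(\mathbf D)\}$;
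- $\mu_\omega\le\tau\pi_\omega$, with equality if $r_\omega(\mathbf D)>0$.

Consequently $L\le\Phi_\tau$ everywhere, with equality at $\mathbf D$.

If $\tau\le\tau_0$, then (18) holds. By Lemma 5, $\mathbf D=\mathbf D^\tau$ is the unique minimizer of $\Phi_\tau$, and every code satisfies

$$2\tau\sum_\omega\pi_\omega R_\omega+nD^{\rm code}\ge2\tau\sum_\omega\pi_\omega r_\omega(\mathbf D^\tau)+nD(\tau). \tag{21}$$

Uniqueness and locally uniform coercivity make $\mathbf D^\tau$ continuous in $\tau$. Comparing the minimizers at two water levels shows that $D(\tau)$ is nondecreasing. Since $nD(\tau)\le\Phi_\tau(\mathbf D')$ for every fixed $\mathbf D'$, we have $D(\tau)\to D_{\min}$ as $\tau\to0$.

Every $D\in(D_{\min},D(\tau_0)]$ thus equals $D(\tau)$ for some $\tau\le\tau_0$. By (21), a code with distortion at most $D$ has total-rate at least $\sum_\omega\pi_\omega r_\omega(\mathbf D^\tau)=\mathcal R^*(D)$. ∎

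## Appendix C. Proof of Theorem 2

Fix an allocation $\mathbf D$ and rates $R_\omega\ge r_\omega(\mathbf D)$. We construct codes with at most these rates whose limiting distortion is at most $D_v$ under every history $v$.

*Choice of the leaks.* We proceed forward in time. Suppose that the variances $(a,b)$ produced so far satisfy $b\le a$, $a\le\lambda_{\omega0}$ and $b\le\lambda_{\omega1}$. By monotonicity, $r(a,b,D_{\omega01},D_{\omega11})\le R_\omega$. Lemma 1 gives a leak $\kappa$ with $c_\kappa\le D_{\omega01}$ and $d_\kappa\le D_{\omega11}$. Since also $c_\kappa\le a$ and $d_\kappa\le b$, the hypothesis holds at both successor nodes.

*Codebooks.* Independently for each node, draw $2^{\lfloor pR_\omega/\log2\rfloor}$ independent uniform points on the sphere of radius $\sqrt{p(1-\rho)g}$. The encoder sends the index of the nearest one.

Put $y=\widehat Y^1-\widehat Y^0$ and $z=X_t-\widehat Y^1$. We show by induction that the Gram matrix of $(y,z)$, divided by $p$, converges in probability to $\operatorname{diag}(a-b,b)$. This holds at $t=1$, where both predictions are zero.

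The quantizer input is $z+\kappa y$. By the standard spherical cap estimate [18], the cosine of its angle with the nearest codeword tends to $\sqrt{1-\rho}$ in probability. By rotation invariance, the component of that codeword orthogonal to the input has a uniform direction given $(y,z)$.

The normalized Gram matrix of $(y,z,Q)$ therefore converges to the covariance of the scalars $(y,z,(1-\rho)U)$ of Appendix A. When $R_\omega=0$, we simply have $Q=0$.

The rules (10) are the linear MMSE updates for that covariance. Hence their normalized squared errors tend to $c_\kappa$ and $d_\kappa$, and $\frac1p\langle X_t-Y^j,Y^j-\widehat Y^j\rangle\to0$. At the node $\omega j$, the new pair $(y,z)$ is

$$\big(\alpha_t(Y^j-\widehat Y^j),\ \alpha_t(X_t-Y^j)+W_t\big),$$

which completes the induction.

All estimates have norm $O(\sqrt p)$, and $\|X_t\|^2/p$ is uniformly integrable. So the expected distortions converge as well. Some realization of the codebooks does at least as well as the average in total distortion, and the packet lengths do not depend on the realization.

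Finally, apply this construction to $\theta\mathbf D$, where $\mathbf D$ attains $\mathcal R^*(D)$ and $\theta<1$. The distortion constraint holds for large $p$. Letting $\theta\to1$ and using the continuity of $r$ proves the upper bound. Theorem 1 then gives (11). ∎

## Appendix D. Proofs of Corollary 1 and Theorem 3

*Ordering.* At a minimizer of $\Phi_\tau$, or of the prescribed-rate program, the arguments of every node of time $t$ satisfy

$$c\le a,\qquad d\le b,\qquad b\le a\le\Sigma_t. \tag{22}$$

Indeed, if $c>a$, lowering $c$ to $a$ leaves $F_s\le\max\{0,\log(b/d)\}$. If $d>b$, lowering $d$ to $b$ leaves $F_s\le\max\{0,\log(a/c)\}$. Neither change increases any $r_\omega$, and both strictly reduce the distortion. Hence $D_{v1}\le\lambda_v$ for all $v$, which implies (22).

If $c<d$ and $b\le a$, then $F_s$ is strictly decreasing in $s$. So every maximizer $s$ of $F_s$ satisfies

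$$s=0\quad\text{or}\quad c\ge d. \tag{23}$$

*Stationarity.* Given measures $\nu_\omega$, define at each node

$$\zeta_{\omega0}=\int\frac{d\nu_\omega}{a+s},\qquad \zeta_{\omega1}=\int\Big(\frac1b-\frac1{b+s}\Big)d\nu_\omega.$$

Put $\gamma_v=\pi_v$ on $\mathcal V_n$, and $\gamma_v=\pi_v+\alpha_t^2(\gamma_{v0}+\zeta_v)$ on $\mathcal V_t$ for $1\le t<n$. By the chain rule, $\nabla L=0$ reads

$$\gamma_{\omega01}=\int\frac{d\nu_\omega}{c+s},\qquad \gamma_{\omega11}=\int\Big(\frac1d-\frac1{d+s}\Big)d\nu_\omega. \tag{24}$$

*Proof of Corollary 1.* Take $\tau=q\min(\varepsilon,q)\sigma^2/\alpha^2\le\tau_0$, with the measures of Appendix B, Step 4. For $v\in\mathcal V^+$,

$$\gamma_v-\Theta_v=\sum_{k\ge0}\alpha^{2k+2}\zeta_{v0^k},$$

where the sum stops at the horizon. Each $\zeta_{v0^k}$ is at most $\tau/\lambda_{v0^k}$ times the probability of its node, and $\lambda_{v0^k}\ge\alpha^{2k}\sigma^2$. These node probabilities are $\pi_v/q,\ \pi_v,\ \varepsilon\pi_v,\dots$, with sum at most $2\pi_v/q$. Hence

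$$\gamma_v\le\Theta_v+2\min(\varepsilon,q)\,\pi_v\le2\Theta_v.$$

Suppose that $r_\omega>0$. By (23), $\frac c{c+s}+1-\frac d{d+s}\ge1$ on the support of $\nu_\omega$. So (24) gives

$$\tau\pi_\omega=\mu_\omega\le c\gamma_{\omega01}+d\gamma_{\omega11}\le2(c\Theta_{\omega01}+d\Theta_{\omega11}).$$

If instead $r_\omega=0$, then $c\ge a\ge\sigma^2$ and $d\ge b\ge\sigma^2$, so $c\Theta_{\omega01}+d\Theta_{\omega11}\ge q\sigma^2\pi_\omega$.

Summing over the nodes in (7) gives $D(\tau)-D_{\min}\ge\min\{\tau/2,q\sigma^2\}$, which is the right side of (13). ∎

*Proof of Theorem 3.* Achievability is contained in Appendix C.

For the converse, note that the program is feasible, with $D_{v1}=\lambda_v$. Its feasible coordinates are bounded away from zero, and its objective is coercive. So it has a minimizer $\mathbf D$.

The constraints are $F_{s,\omega}\le2R_t$ for $s\in[0,\infty]$. By John's multiplier theorem [19], some nontrivial nonnegative combination of the gradients of the objective and of finitely many active constraints vanishes.

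The objective must have a positive coefficient. Otherwise, take a latest node with a nonzero multiplier. Its arguments $c,d$ occur in no other node with a nonzero multiplier, while $\partial_cF_s+\partial_dF_s<0$ for all $s\in[0,\infty]$. This is a contradiction.

We thus obtain measures $\nu_\omega$, supported where $F_{s,\omega}=2R_t$, with $\nabla L(\mathbf D)=0$.

We now check (18). By (22) and (24), $\zeta_v\le\gamma_{v1}$. Hence $\gamma_v\le\pi_v+\alpha_t^2(\gamma_{v0}+\gamma_{v1})$, and backward induction gives $\gamma_v\le\pi_v\Gamma_t$.

Let $\rho=e^{-2R_t}$. For a finite $s$ in the support of $\nu_\omega$, the equality $F_s=2R_t$ and $b\le a$ give

$$\frac{(c+s)d}{d+s}=\rho\,\frac{(a+s)b}{b+s}\le\rho a.$$

Together with (23), this yields

$$\rho a\Big(\frac1{c+s}+\frac1d-\frac1{d+s}\Big)\ge\frac d{d+s}+\frac{s(c+s)}{(d+s)^2}\ge1.$$

For $s=\infty$ in the support, the left side is $\rho a/d=a/b\ge1$. Integrating and using (24),

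$$\mu_\omega\le\rho a(\gamma_{\omega01}+\gamma_{\omega11})\le\rho\,\Sigma_t\Gamma_t(\pi_{\omega01}+\pi_{\omega11}).$$

Since $\Theta_v\ge\pi_v$, condition (14) implies (18).

Finally, $L(\mathbf D)=2\sum_\omega\mu_\omega R_t+nD^*$, where $t$ is the time of $\omega$. So (19) gives $D^{\rm code}\ge D^*$ for every code with $R_\omega\le R_t$. ∎

## Appendix E. Proof of Proposition 1

Take $\tau=1$ and a minimizer of $\Phi_1$, and let $\varepsilon\to0$. Denote the rates and distortions along the loss-free history by $\hat R_t$ and $\hat D_t$. Since $2r\ge\log(b/d)$,

$$\sum_{t=1}^3(2\hat R_t+\hat D_t)\ge\sum_{t=1}^2\Big[\log\Big(6+\frac1{\hat D_t}\Big)+\hat D_t\Big]+\hat D_3-\log\hat D_3.$$

The right side is coercive, with the unique minimizer $(\frac13,\frac13,1)$. Its minimum value is attained on the left by a fixed allocation with $\kappa=0$ along the loss-free history. The other histories contribute $O(\varepsilon)$ to the cost of that allocation. Hence the minimizer of $\Phi_1$ satisfies

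$$(\hat D_1,\hat D_2,\hat D_3)\to(\tfrac13,\tfrac13,1),\qquad(2\hat R_1,2\hat R_2,2\hat R_3)\to(\log3,\log9,\log3).$$

At the node $\omega=1$ of time $2$, we have $a=7$, $b\to3$ and $d\to\frac13$. In the inequality $F_s\le2\hat R_2$, let $\varepsilon\to0$ and then $s\to\infty$. This gives $\liminf D_{101}\ge7-3+\frac13$, and hence $\liminf\lambda_{101}\ge27$.

Condition on $(B_0,B_1)=(1,0)$. Twice the rate plus the distortion at time $3$ is at least

$$\min_{d>0}\Big[\log\frac{\lambda_{101}}d+q^2d\Big]\ge1+\log27-o(1).$$

Now modify the code of Appendix C at this node only. Let packet $3$ consist of packet $1$ followed by the third packet of the loss-free history. If $B_2=B_3=1$, the decoder holds all three loss-free packets and attains distortion at most $\hat D_3$ as $p\to\infty$. Otherwise it outputs zero. The conditional cost is now at most

$$2\hat R_1+2\hat R_3+\hat D_3+2\varepsilon\Sigma_3=1+\log9+o(1).$$

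For small $\varepsilon$, the limiting total-rate $R'$ and average distortion $D'$ of the modified codes therefore satisfy $2R'+3D'<\min\Phi_1$. For $D$ slightly larger than $D'$,

$$\limsup_{p\to\infty}\mathcal R^{\rm op}_{p,1}(D)\le R'<\tfrac12(\min\Phi_1-3D)\le\mathcal R^*(D).\qquad∎$$

## Appendix F. Proof of Theorem 4

*Lower bound.* Inequality (20) holds for every delay. So a code with distortion at most $D$ has $\sum_{v\in\mathcal V^+}\Theta_vm_v\le n\Delta$.

Fix $(t,\omega)$. Among the extensions $v\in\mathcal V_t\cap\mathcal V^+$ of $\omega$, choose one with the smallest $m_v$. Then $m_v\le\bar m_{t,\omega}$, where $\bar m_{t,\omega}$ is the $\Theta$-weighted mean of the MMSEs of these extensions.

Apply Lemma 3 with $S=S_t$, with $K$ the packets delivered under $\omega$, and with $S'$ the other earlier packets delivered under $v$. For $s>0$ we have four bounds:

- $\mathsf h^a(s)\ge\log\Lambda_{t,\omega}$, by conditioning on $X_1,\dots,X_\ell$;
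- $\mathsf h^c(s)\le\log(s+m_{v^\circ})$, by Lemma 2;
- $\mathsf h^d(s)-\mathsf h^d(0)\ge\log(s/m_v)$, by (4) and $\varphi\le m_v$;
- $\mathsf h^b(s)-\mathsf h^b(0)\le s/\underline\sigma^2$, because $W_{t-1}$ is independent of $(X_{t-1},K,S')$, so the Fisher information per dimension is at most $1/\sigma_{t-1}^2$.

Together they give

$$2R_{t,\omega}\ge\log\frac{\Lambda_{t,\omega}}{\bar m_{t,\omega}}-\frac{m_{v^\circ}}s-\frac s{\underline\sigma^2}.$$

We sum this with the weights $\pi_\omega/n$, which add up to one. Jensen's inequality and $\Theta_{v^\circ}\ge\beta\pi_\omega$ give, respectively,

$$\frac1n\sum_{t,\omega}\pi_\omega\log\frac{\Theta_{t,\omega}\bar m_{t,\omega}}{\pi_\omega}\le\log\Delta,\qquad \frac1n\sum_{t,\omega}\pi_\omega m_{v^\circ}\le\frac\Delta\beta.$$

The rate per unit time is therefore at least

$$\overline R_\delta-\frac12\Big(\frac{\Delta}{\beta s}+\frac s{\underline\sigma^2}\Big).$$

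Choosing $s=\underline\sigma\sqrt{\Delta/\beta}$ proves the lower bound.

*Upper bound.* At $(t,\omega)$, predict $X_t$ from the reconstruction $Y_\ell$ at the last acknowledged delivery, or by zero if there is none. Quantize the prediction error to the distortion

$$x_{t,\omega}=\Delta\pi_\omega/\Theta_{t,\omega}\le\chi\underline\sigma^2\le\Lambda_{t,\omega},$$

using the spherical code of Appendix C with $a=b$.

Every decoder that receives the packet holds $Y_\ell$, and so attains this distortion as $p\to\infty$. A decoder that misses the packet outputs its own prediction. By (7), the average distortion tends to $D_{\min}+\Delta=D$.

When $\ell$ exists, $\Lambda_{t,\omega}\ge\alpha_{\ell+1}^2\cdots\alpha_{t-1}^2\sigma_\ell^2$. The limiting variance of the prediction error is thus at most

$$\Lambda_{t,\omega}+\alpha_\ell^2\cdots\alpha_{t-1}^2\,\chi\underline\sigma^2\le\Lambda_{t,\omega}(1+\bar\alpha^2\chi).$$

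Otherwise it equals $\Lambda_{t,\omega}$. The rate per unit time is therefore at most $\overline R_\delta+\frac12\log(1+\bar\alpha^2\chi)$. Scaling all $x_{t,\omega}$ by $\theta<1$ and letting $\theta\to1$, as in Appendix C, completes the proof. ∎
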